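# Valuing discrete treatments with subjective ordinal outcomes: how many arms are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With continuous randomized treatments, regression slopes of a subjective ordinal response average causal effects with common weights (Goff 2022), so their ratios can be used to value treatments in money. I determine how much of this survives when $J\ge2$ treatments, including income, take only $n$ joint values, or arms, in a non-adaptive experiment on $N$ people. I assume monotone reporting, bounded marginal rates of substitution and a non-negligible response to income, but no uniform smoothness bound. The researcher must value a bundle of treatments named after the design is chosen, and any convex average of individual valuations counts as correct. For fixed $J$, the minimax error over all designs and estimators has exact order
$$N^{-1/2}+(Nn)^{-1/(J+1)}+n^{-2/J}$$
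when the arms are fixed, and $N^{-1/2}+n^{-J/(2J-2)}$ when they may be drawn at random. Root-$N$ accuracy therefore requires order $N^{(J-1)/2}$ fixed arms or $N^{1-1/J}$ random ones. Convex preferences change the first requirement to exactly $N^{J/4}$. All the lower bounds hold even when everyone has the same preferences and the same known reporting function.

## 1 Introduction

Life-satisfaction scores are often used to price things that are not traded. The researcher regresses the score on income and other treatments, and divides each coefficient by the one on income. Since respondents decide for themselves what the scores mean, it is not obvious that such a regression measures anything (Bond and Lang 2019).

Goff (2022) shows that it does, provided the treatments are continuous and independent of preferences and reporting styles. Every slope then averages individual marginal effects with the same nonnegative weights. He also shows that the argument breaks down for discrete treatments, and recommends randomizing doses. His bounds for the discrete case rest on a continuous comparison variable, linear reporting, many response categories and a shape restriction on the latent density. He leaves weaker assumptions to future work.

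Most experiments have a limited number of arms, and this paper asks how many are enough. I use a lenient standard: an estimate is correct if it lies anywhere between the lowest and highest valuation in the population. A lower bound under this standard applies to every convex weighting at once.

The basic obstruction is an example. For any $n$ arms there are two populations that answer identically in every arm, and a policy that everyone in the first strictly favors and everyone in the second strictly opposes. Their valuations differ by order $n^{-2/J}$, where $J$ counts the treatments. Placing the arms close together does not prevent this.

I then find the exact minimax rate, jointly in the number of arms $n$ and the sample size $N$. Under the assumptions of Section 2, the following orders of $n$ are necessary and sufficient for valuing every bundle of treatments with error $O(N^{-1/2})$:

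| Design and preferences | General $J$ | $J=2$ | $J=3$ |
|---|---|---|---|
| Fixed arms | $N^{(J-1)/2}$ | $N^{1/2}$ | $N$ |
| Fixed arms, convex preferences | $N^{J/4}$ | $N^{1/2}$ | $N^{3/4}$ |
| Randomly drawn arms | $N^{1-1/J}$ | $N^{1/2}$ | $N^{2/3}$ |

At each threshold, Goff's common weights can be recovered as well.

For $J=2$ the cost of discreteness is $1/n$, an order familiar from bounds on mean willingness to pay with a grid of prices (Magnac and Maurin 2008; Pitman and Torgovitsky 2026). To my knowledge the rates for $J\ge3$ are new.

*Outline of paper:* Section 2 gives the model. Sections 3 and 4 treat fixed and random arms, and Section 5 treats convex preferences. Appendix A discusses earlier work and Appendix B contains the proofs.

## 2 Model

Individual $i$ receives treatments $X_i$, has latent happiness $H_i$, and gives a response $R_i\in\{0,\dots,\bar R\}$:
$$R_i=r(H_i,V_i),\qquad H_i=h(X_i,U_i).$$
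The unobservables $U_i$ and $V_i$ may have any dimension and any dependence on each other. A *population* $P$ consists of $h$, $r$ and the law of $(U_i,V_i)$.

Write $x=(y,z)$, where $y\in\mathbb R$ is income and $z\in\mathbb R^d$ holds the other $d=J-1$ treatments. The feasible set is $\mathcal X=\{(y,z):|z|\le1\}$, where $|\cdot|$ is the Euclidean norm. The rescaled mean response is
$$m(x)=\mathbb E[r(h(x,U_i),V_i)]/\bar R\in[0,1].$$

### 2.1 Model assumptions

The first two assumptions follow Goff (2022), without control variables.

**Assumption MONO.** Each $r(\cdot,v)$ is weakly increasing and left-continuous.

**Assumption EXOG.** $X_i$ is independent of $(U_i,V_i)$.

The other two make income usable as a unit of account.

**Assumption MRS (bounded trade-offs).** Each $h(\cdot,u)$ is continuously differentiable on $\mathbb R^J$, with $\partial_yh>0$ and $|\nabla_zh|\le\partial_yh$.

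**Assumption REL (income is relevant).** $m(1,0)-m(-1,0)\ge\kappa$, for a fixed $\kappa\in(0,1/3]$.

Let $\mathcal P$ be the populations satisfying MONO, MRS and REL. EXOG will hold by design. I impose no uniform bound on the density of $H_i$ or on higher derivatives of $h$. Such bounds would define a different problem and could permit faster rates.

### 2.2 Parameters of interest

Let $M_i(x)=\nabla_zh(x,U_i)/\partial_yh(x,U_i)$ be the vector of marginal rates of substitution. A *bundle* is a unit vector $e\in\mathbb R^d$, and $e\cdot M_i(x)$ is $i$'s marginal willingness to pay for it. Let $I_e(P)$ be the smallest closed interval that, with probability one, contains $e\cdot M_i(x)$ for all $x\in\mathcal X$.

Any ratio of average effects with common weights $\rho_i\ge0$,
$$\frac{\mathbb E[\rho_i\,e\cdot\nabla_zh(X_i,U_i)]}{\mathbb E[\rho_i\,\partial_yh(X_i,U_i)]},$$
belongs to $I_e(P)$. So do limits of such ratios, which include Goff's estimands. I measure the error of an estimate by its distance from $I_e(P)$. A population is *unanimous about $e$ with value $a$* if $I_e(P)=\{a\}$.

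### 2.3 Designs

A *fixed design* is a probability distribution $\mu$ on at most $n$ points of $\mathcal X$, the arms. The researcher knows $\mu$ and observes $N$ independent pairs $(X_i,R_i)$ with $X_i\sim\mu$. Define
$$\mathcal E_{\rm fix}(N,n)=\inf_{\mu,\hat\theta}\ \sup_{|e|=1}\ \sup_{P\in\mathcal P}\ \Big(\mathbb E\operatorname{dist}\big(\hat\theta_e,I_e(P)\big)^2\Big)^{1/2}.$$
The estimator $\hat\theta_e$ may depend on $e$, but the design may not.

In a *random design*, $\mu$ is first drawn at random, independently of the respondents. Define $\mathcal E_{\rm ran}$ in the same way, with the expectation also covering this draw. Neither kind of design adapts to responses.

Throughout, $c$ and $C$ are positive constants that depend only on $J$ and $\kappa$, and $\asymp$ means equality up to such constants.

## 3 What can be learned from fixed arms

**Proposition 1.** *For any $n$ points of $\mathcal X$, there are a bundle $e$ and an interval of length $cn^{-2/J}$ with the following property. Every $a$ in the interval is the value of a population in $\mathcal P$ that is unanimous about $e$, and all these populations give the same responses at the $n$ points. Each has the form*
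$$H_i=y+g(z)+U_i,\qquad R_i=\bar R\,\mathbb 1(H_i>0),$$
*with $g$ smooth.*

Take the populations at the two ends of the interval, and offer $e$ at the midpoint price. Everyone in one population gains and everyone in the other loses.

These populations are both weakly separable and quasilinear, the two structural cases in which Goff interprets slope ratios as marginal rates of substitution. Ordinal reporting matters here. If $H_i$ were observed in this submodel and $J=2$, two arms would identify a point of $I_e(P)$.

**Theorem 1.** *For all $N,n\ge1$,*
$$\mathcal E_{\rm fix}(N,n)\asymp N^{-1/2}+(Nn)^{-1/(J+1)}+n^{-2/J}.$$

The last term dominates when $n\le N^{J/(J+2)}$, and the first when $n\ge N^{(J-1)/2}$. For $J\ge3$ the middle term governs the range between. Letting $N\to\infty$ shows that the exponent in Proposition 1 is sharp.

*Intuition for Theorem 1:* To test a price $a$ for $e$ with precision $\varepsilon$, one needs two arms whose difference points within $\varepsilon$ of the direction $(-a,e)$. These arms must also straddle a response threshold. A given pair does both with probability of order at most $\varepsilon^J$, so $n^2\varepsilon^J$ cannot be small. Moreover, only a share of order $n\varepsilon^{J-1}$ of the sample is in an arm that has a suitable partner. Hence $Nn\varepsilon^{J-1}$ must be of order at least $\varepsilon^{-2}$.

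*Remark (factorial designs):* If income takes $L$ values, some $|b|\le1/4$ satisfies $|y+b|\ge1/(5L)$ at all of them. The linear indices $y+a\,e\cdot z+b$ with $|a|<1/(5L)$ then have the same sign in each arm. A full factorial design with $n=L^J$ therefore has error at least $cn^{-1/J}$. The optimal design doubles this exponent.

*Remark (a known bundle):* If $e$ is known in advance, the arms can be confined to the plane spanned by income and $e$, and the rate for $J=2$ applies. The dependence on $J$ is the cost of a design that can value every bundle, as a continuous design can.

## 4 What can be learned from randomly drawn arms

The populations in Proposition 1 depend on the arms, which suggests drawing the arms at random. The first step is to notice that Goff's average-derivative estimand depends only on responses at the boundary of the treatment region.

Let $w_1,\dots,w_J\in\mathbb R^d$ be the vertices of a regular simplex centered at zero, with $|w_j|=1/J$. Define
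$$D=\Big\{\sum_j\xi_j\,(2,w_j):\xi\in[-1,1]^J\Big\}\subset\mathcal X,\qquad(\gamma_y,\gamma_z)=\int_{\partial D}m\,\mathbf n\,dS,$$
where $\mathbf n$ is the outward unit normal. For smooth $m$, this vector equals $\int_D\nabla m$.

**Lemma 1.** *For $P\in\mathcal P$ we have $\gamma_y\ge c$. The vector $\gamma_z/\gamma_y$ is a convex average of the vectors $M_i(x)$, over individuals $i$ and points $x\in D$ at which $i$ is on a response threshold.*

**Theorem 2.** *For all $N,n\ge1$,*
$$\mathcal E_{\rm ran}(N,n)\asymp N^{-1/2}+n^{-J/(2J-2)}.$$
*This rate is attained in estimating the whole vector $\gamma_z/\gamma_y$. With fixed arms, that vector can be estimated with error at most $C(N^{-1/2}+n^{-1/(J-1)})$.*

With random arms, then, a ratio of linear contrasts with common weights is rate-optimal among all procedures. Nothing is gained by letting the weights vary with the bundle.

*Intuition for Theorem 2:* Put $\delta=n^{-1/d}$. An indifference surface that is straight in the direction $e$ can have independent bumps of height $\delta$ on $\delta^{-(d-1)}$ parallel strips. A typical strip has only a bounded number of arms near the surface, so it reveals the slope only to within $\delta$. Averaging over strips leaves an error of $\delta^{(d+1)/2}$. The proof must also handle tightly clustered arms, and for this it uses bumps at many scales.

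## 5 What convex preferences add

Let $\mathcal E_{\rm cvx}$ be $\mathcal E_{\rm fix}$ restricted to populations in which each $h(\cdot,u)$ is quasiconcave.

**Theorem 3.** *For all $N,n\ge1$,*
$$\mathcal E_{\rm cvx}(N,n)\le C(N^{-1/2}+n^{-2/J}),$$
*and this bound is attained in estimating $\gamma_z/\gamma_y$. Conversely, if $N\to\infty$ and $n/N^{J/4}\to0$, then $\sqrt N\,\mathcal E_{\rm cvx}(N,n)\to\infty$.*

Convexity removes the middle term of Theorem 1, and the root-$N$ threshold becomes $N^{J/4}$. I do not determine the exact order of $\mathcal E_{\rm cvx}$ below that threshold.

## 6 Conclusion

Over the class $\mathcal P$, no finite design can guarantee an exact convex average of valuations. The guarantee can be approximated, and Theorems 1 and 2 give the best possible rates.

Three design lessons follow for this class. The number of arms must grow as a power of the sample size if sampling error is to be the main error. Factorial designs use arms inefficiently. With three or more treatments, drawing the arms at random strictly reduces the number required.

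## Appendix A. Relationship to existing results

The model and the continuous benchmark are from Goff (2022), who builds on Hoderlein and Mammen (2007). Chernozhukov et al. (2019) give related formulas for choice probabilities.

Magnac and Maurin (2008), Komarova (2013) and Pitman and Torgovitsky (2026) study identified sets in binary response models with a given discrete support. Lewbel et al. (2011) and Tang et al. (2012) let a one-dimensional grid grow with the sample. Here the support is multidimensional and optimized, and the target may be any convex average.

Several tools are borrowed:

- Reading money values from response probabilities is the approach of Bhattacharya (2015).
- The design in Theorem 1 pairs a coarse grid with a fine one, as in difference bases and nested sensor arrays (Pal and Vaidyanathan 2010).
- Estimating an average gradient from boundary values appears in Flaxman et al. (2005).
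- The quadrature bounds in Theorem 2 are those of Papageorgiou (1993), surveyed by Kunsch (2018).
- The exponent in Theorem 3 is that of Schmidt's (1975) discrepancy bound for convex sets in dimension $d$.
- Lemma 2 combines the van Trees argument (Gill and Levit 1995), the barrier matrix of Dikin (1967), and the standard identity for the second moment of a divergence.

Lower bounds for integration do not directly give the ones proved here. They concern a prescribed average, whereas the estimator here may choose which average to report.

## Appendix B. Proofs

### B.1 Preliminaries

Integrating derivatives of $h$ along segments and applying MONO gives two facts. First,
$$m(y+\Delta y,z+\Delta z)\ge m(y,z)\quad\text{if }\Delta y\ge|\Delta z|.\tag{1}$$
Second, if $I_e(P)=[a_-,a_+]$, $\tau\ge0$, and $|z|,|z+\tau e|\le1$, then
$$m(y+\tau a_-,z)\le m(y,z+\tau e)\le m(y+\tau a_+,z).\tag{2}$$

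Given $e$, write $t=e\cdot z$ and $\zeta=z-te$. Identify $e^\perp$ with $\mathbb R^{d-1}$ through an orthonormal basis chosen measurably in $e$. When $d=1$, $\zeta$ is absent. Arm $k$ has coordinates $(y_k,t_k,\zeta_k)$. If $e$ is uniform on the sphere and $z_k\ne z_l$, the area of a spherical cap gives
$$\Pr(|\zeta_k-\zeta_l|\le\eta)\le C\,(\eta/|z_k-z_l|)^{d-1}.\tag{3}$$

The lower bounds use two families of populations, both with $R_i=\bar R\,\mathbb 1(H_i>0)$.

**Step populations.** Let $s(x)=y+at+g(\zeta)$, where $|a|\le\frac12$, $g$ is $\frac12$-Lipschitz and $|g(0)|\le\frac34$. For $0<\rho<\frac18$, let $g_\rho$ be a mollification of $g$ with $|g_\rho-g|\le\rho$. Put
$$H_i=y+at+g_\rho(\zeta)+U_i,\qquad U_i\sim\text{Unif}[-\rho,\rho].$$
Everyone answers $\bar R\,\mathbb 1(s(x)>0)$ wherever $|s(x)|>2\rho$. In particular $m(1,0)-m(-1,0)=1$. This population lies in $\mathcal P$ and is unanimous about $e$ with value $a$.

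**Logit populations.** Put $H_i=f(x)+U_i$ with $U_i$ standard logistic. If $f$ satisfies MRS and $|f(\pm1,0)\mp1|\le\frac14$, the population lies in $\mathcal P$, because $\tanh(3/8)>1/3$.

The logistic density is at most $1/4$, so the samples generated by indices $f_0$ and $f_1$ have Kullback–Leibler divergence at most $\frac N8\int(f_0-f_1)^2d\mu$. Suppose both populations are unanimous about $e$, with values $\varepsilon$ apart, and
$$N\int(f_0-f_1)^2\,d\mu\le4.\tag{4}$$
By Pinsker's inequality the total variation distance is at most $1/2$. Every estimator then errs by at least $\varepsilon/2$ with probability at least $1/4$ in one of the two populations. The same holds for a random design if (4) holds for every draw.

### B.2 Proof of Proposition 1

Fix $0<\varepsilon\le1/8$. Independently draw $e$ uniformly on the sphere and $a,b$ uniformly on $[-\frac14,\frac14]$. Put $s_k=y_k+at_k+b$, which is almost surely nonzero. Call the pair $(k,l)$ *revealing* if
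$$s_k>0>s_l\quad\text{and}\quad s_k-s_l+\tfrac12|\zeta_k-\zeta_l|\le\varepsilon|t_k-t_l|.$$
This requires $t_k\neq t_l$ and three further events:

1. $|\zeta_k-\zeta_l|\le2\varepsilon|z_k-z_l|$, which has probability at most $C\varepsilon^{d-1}$ by (3).
2. Given $e$, the slope $a$ lies in an interval of length $2\varepsilon$.
3. Given $(e,a)$, the intercept $b$ lies in an interval of length $s_k-s_l\le2\varepsilon$.

The expected number of revealing pairs is therefore at most $Cn^2\varepsilon^J$. With $\varepsilon=cn^{-2/J}$, we can fix $(e,a,b)$ so that there are none and every $s_k\ne0$.

Take any $a'$ with $|a'-a|\le\varepsilon$, and put $s'_k=y_k+a't_k+b$. Then $|s_k'-s_k|\le\varepsilon$, and
$$s'_k-s'_l+\tfrac12|\zeta_k-\zeta_l|>0\quad\text{whenever }s_k>0>s_l.\tag{5}$$
Define the $\frac12$-Lipschitz function
$$g_0(\zeta)=\max\Big\{-\varepsilon,\ \max_{k:s_k>0}\big(-s'_k-\tfrac12|\zeta-\zeta_k|\big)\Big\}\in[-\varepsilon,\varepsilon].$$
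If $s_k>0$, then $s'_k+g_0(\zeta_k)\ge0$. If $s_l<0$, then $s'_l+g_0(\zeta_l)<0$, by (5) and $s_l'<\varepsilon$.

For small $\eta>0$, the index $y+a't+b+g_0(\zeta)+\eta$ thus has the strict sign of $s_k$ at every arm. Its step population, with $\rho$ small, has value $a'$ and gives responses that do not depend on $a'$. ∎

### B.3 Proof of Theorem 1

**Lower bound.** Proposition 1 gives the term $n^{-2/J}$. For the other two, fix $\mu$ and $0<\varepsilon\le1/8$, and draw $(e,a)$ as above. Put $s=y+at$ and $\pi(x)=(s,\zeta)$. Call arm $k$ *exposed* if some arm $l$ with $t_l\ne t_k$ satisfies
$$|\pi(x_k)-\pi(x_l)|\le4\varepsilon|t_k-t_l|.$$
Arguing as for events 1 and 2, this has probability at most $Cn\varepsilon^d$. Fix $(e,a)$ for which the exposed arms have $\mu$-mass at most $Cn\varepsilon^d$.

On the unexposed arms, the map $\pi(x_k)\mapsto\varepsilon t_k$ is well defined and $\frac14$-Lipschitz. Extend it to $\mathbb R^d$ with the same constant (McShane 1934), truncate to $[-\varepsilon,\varepsilon]$, and mollify. Restore the finitely many prescribed values by adding bumps with fixed disjoint supports. If the mollification is fine enough, the result is a smooth $\phi$ with $|\phi|\le2\varepsilon$ and $|\nabla\phi|\le1/3$.

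Consider the logit indices
$$f_0=s+\phi(s,\zeta),\qquad f_1=s+\varepsilon t.$$
We have $\partial_yf_0\ge2/3$, $\partial_tf_0=a\,\partial_yf_0$ and $|\nabla_\zeta f_0|\le\frac12\partial_yf_0$. Both populations therefore lie in $\mathcal P$, and they are unanimous with values $a$ and $a+\varepsilon$. The indices agree at unexposed arms, so
$$N\int(f_0-f_1)^2d\mu\le9N\varepsilon^2\min\{1,Cn\varepsilon^d\}.$$
Thus (4) holds for $\varepsilon=cN^{-1/2}$, and also for $\varepsilon=c(Nn)^{-1/(d+2)}$.

**Upper bound: the design.** Take integers $L\ge1$ and $q\in[\sqrt L,L]$. Let $p=\lceil L/q\rceil$, so that $p\le\min\{q,2L/q\}$. Define
$$A=\{0,\dots,q-1\},\qquad A'=p\mathbb Z\cap[-2L,2L].$$
Then $|A'|\le5q$. For every integer $v\in[-L,L]$, at least $\lfloor q/p\rfloor\ge q^2/(4L)$ elements of $A$ land in $A'$ when shifted by $v$.

Collect the integer $d$-vectors with one coordinate $0$ and the others in $A$, together with those with one coordinate $\pm L$ and the others in $A'$. Divide them by $3\sqrt d\,L$, and call the resulting set $Z$. Its points have norm at most $2/3$. Let $Y=L^{-1}\mathbb Z\cap[-6,6]$, and let $\mu$ be uniform on $Y\times Z$. This design has at most $C_0Lq^{d-1}$ arms, with $C_0$ depending only on $J$.

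Given $e$, round $Le/|e|_\infty$ to a nearest integer vector and divide by $3\sqrt d\,L$. The result $\Delta$ satisfies
$$|\Delta-\tau e|\le\frac1{6L},\qquad\tau=\frac1{3\sqrt d\,|e|_\infty}\in\Big[\frac1{3\sqrt d},\frac13\Big].$$
The rounded vector has one coordinate $\pm L$ and the others in $[-L,L]$. Hence $Z_e=\{z\in Z:z+\Delta\in Z\}$ has at least $(q^2/4L)^{d-1}$ elements, and
$$\lambda:=|Z_e|/|Z|\ge c\,(q/L)^{d-1}.$$

**Upper bound: the estimator.** Let $F_0(y)$ and $F_1(y)$ be the averages of $m(y,z)$ and $m(y,z+\Delta)$ over $z\in Z_e$. By (1) and (2),
$$F_0(y+\tau a_--1/L)\le F_1(y)\le F_0(y+\tau a_++1/L).\tag{6}$$
For $|\theta|\le2$, put
$$\Psi(\theta)=\int_{-4}^4[F_0(y+\theta)-F_1(y)]\,dy.$$
This function is Lipschitz. By (1) and REL, its derivative is almost everywhere at least $F_0(2)-F_0(-2)\ge\kappa$. By (6), it has a root $\theta^*$ within $1/L$ of $\tau I_e(P)$.

Writing $X_i=(y_i,z_i)$, define
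$$\hat\Psi(\theta)=\frac{|Y|}{L\lambda N}\sum_i\frac{R_i}{\bar R}\Big[\mathbb 1(z_i\in Z_e,\,|y_i-\theta|\le4)-\mathbb 1(z_i\in Z_e+\Delta,\,|y_i|\le4)\Big].$$
Its mean is a difference of Riemann sums of monotone $[0,1]$-valued functions, so $|\mathbb E\hat\Psi-\Psi|\le C/L$ uniformly in $\theta$.

For the random part, symmetrize and sort the observations by $y_i$. A sum over an income interval is then a difference of two partial sums with independent random signs. The terms are bounded by one, and on average at most $\lambda N$ of them are nonzero. Doob's $L^2$ inequality gives
$$\mathbb E\sup_\theta|\hat\Psi-\mathbb E\hat\Psi|^2\le C/(\lambda N).$$

Let $\tilde\theta$ minimize $|\hat\Psi|$ on $[-2,2]$. Then $\kappa|\tilde\theta-\theta^*|\le|\Psi(\tilde\theta)|\le2\sup|\hat\Psi-\Psi|$. So the estimator $\tilde\theta/\tau$ has error at most
$$C\big(L^{-1}+(\lambda N)^{-1/2}\big).\tag{7}$$

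**Upper bound: tuning.** If $n<C_0$, report zero, which has error at most one. Otherwise put $n_0=n/C_0$ and
$$\varepsilon=\max\{N^{-1/2},(Nn_0)^{-1/(d+2)},n_0^{-2/(d+1)}\},\qquad L=\lfloor\varepsilon^{-1/2}\rfloor^2.$$
Then $1/(4\varepsilon)\le L\le1/\varepsilon$. Let $q$ be the largest integer in $[\sqrt L,L]$ with $Lq^{d-1}\le n_0$. One exists because $L^{(d+1)/2}\le n_0$.

If $q=L$, then $\lambda\ge c$. Otherwise $L(2q)^{d-1}>n_0$, so $\lambda\ge cn_0\varepsilon^d$. In both cases $\lambda N\ge c\varepsilon^{-2}$, and (7) is at most $C\varepsilon$. ∎

### B.4 Proof of Lemma 1

By MONO, $i$'s response as a function of $x$ is a sum of $\bar R$ indicators of sets $E=\{x:h(x,U_i)>\tau\}$, where $\tau$ runs over her thresholds, which may be infinite. By MRS, $\partial E$ is either empty or a $C^1$ graph $y=y_E(z)$ with gradient $-M_i$. It meets each face of $D$ in a null set, because $h$ increases strictly along every edge direction $(2,w_j)$.

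The Gauss–Green theorem on $E\cap D$ gives
$$\int_{\partial D}\mathbb 1_E\,\mathbf n\,dS=\int_{\{z:\,(y_E(z),z)\in D\}}\big(1,\,M_i(y_E(z),z)\big)\,dz.$$
Summing over thresholds and taking expectations gives the claimed average.

Next, $\gamma_y$ is the integral over $z$ of the increase in $m$ from the bottom of $D$ to its top. This increase is nonnegative. The segment $[-2,2]\times\{0\}$ is interior to $D$, so by (1) and REL the increase is at least $\kappa$ on a fixed ball around $z=0$. ∎

### B.5 Proof of the upper bounds in Theorem 2

We may assume $n\ge2J$. Let $L=\lfloor(n/2J)^{1/d}\rfloor$, and split each of the $2J$ faces of $D$ into $L^d$ equal cells in the coordinates $\xi$. Draw one arm uniformly and independently in each cell, and give the arms equal probability. Define
$$\hat\gamma=\frac{2J}{N}\sum_i\frac{R_i}{\bar R}\,\operatorname{area}(\text{face of }X_i)\,\mathbf n(X_i).$$
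This is unbiased for $\gamma=(\gamma_y,\gamma_z)$, and its variance given the arms is at most $C/N$.

By (1), $m$ increases in each $\xi_j$. Its oscillations over the cells of a face therefore telescope along at most $dL^{d-1}$ diagonals, and sum to at most $dL^{d-1}$. Each oscillation is at most one. So the variance of $\mathbb E[\hat\gamma\mid\text{arms}]$ is at most $CL^{-2d}L^{d-1}\le Cn^{-J/(J-1)}$. If the arms are instead fixed at the cell centers, the same sum bounds the bias by $C/L\le Cn^{-1/d}$.

Finally, let $c_0$ be the lower bound on $\gamma_y$ from Lemma 1. Since $|\gamma_z/\gamma_y|\le1$, the vector $\hat\gamma_z/\max\{\hat\gamma_y,c_0\}$ is within $2|\hat\gamma-\gamma|/c_0$ of $\gamma_z/\gamma_y$. ∎

### B.6 Proof of the lower bound in Theorem 2

The logit indices $y$ and $y+\varepsilon t$, with $\varepsilon=cN^{-1/2}$, satisfy (4) for every design. This gives the first term. The second needs an information inequality for noiseless sign observations.

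Write $B(u)=(1-u)^{-2}+(1+u)^{-2}$.

**Lemma 2.** *Let $\omega\in(-1,1)^K$ have density $p(\omega)\propto\prod_j(1-\omega_j^2)^2$. Let $s_1,\dots,s_n$ be nonconstant affine functions of $\omega$, and put*
$$Q_\omega(v)=\sum_jB(\omega_j)v_j^2+\sum_k\frac{(\nabla s_k\cdot v)^2}{s_k(\omega)^2}.$$
*Every function $T$ of the signs of $s_1,\dots,s_n$ satisfies*
$$\mathbb E(T-\omega_1)^2\ge\frac16\,\mathbb E\Big[\frac1{\min\{Q_\omega(v):v_1=1\}}\Big].$$

*Proof.* Append the $2K$ functions $1\pm\omega_j$ to the list $(s_k)$. The zero sets of the list cut the cube into finitely many open cells, and $T$ is constant on each. Let $S(\omega)$ be the matrix with rows $\nabla s_k/s_k$. The matrix of $Q_\omega$ is $Q=S^\top S\succeq2I$.

For a vector field $F$ that is smooth on each cell, put $\mathcal DF=\operatorname{div}F+F\cdot\nabla\log p$. Then
$$\mathbb E\,\mathcal DF=0\quad\text{if }SF\text{ and }\mathcal DF\text{ are bounded.}\tag{8}$$
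To see this, apply the divergence theorem to $pF$ on the part of a cell where all $|s_k|\ge\eta$. On its boundary the normal component of $F$ is $O(\eta)$, so the flux vanishes as $\eta\to0$.

Let $W$ be the first column of $Q^{-1}$. Put $\Gamma=\operatorname{diag}(SW)$ and $\Pi=SQ^{-1}S^\top$, which is an orthogonal projection. Then
$$\sigma^2:=W_1=|SW|^2=\frac1{\min\{Q_\omega(v):v_1=1\}}\le\frac12.$$
Since $QW$ is constant, differentiating it gives the Jacobian $W'=2Q^{-1}S^\top\Gamma S$. Consequently
$$\operatorname{div}W=2\operatorname{tr}(\Pi\Gamma),\qquad SW'W=2\Pi\Gamma SW,\qquad\operatorname{tr}(W'W')=4\|\Pi\Gamma\Pi\|_F^2\le4\sigma^2.$$
All three are bounded. Up to a constant, $\log p$ is $2\sum\log s_k$ over the appended functions. Hence $W\cdot\nabla\log p$ is bounded, and $0\le-W^\top(\nabla^2\log p)W\le2\sigma^2$.

Direct differentiation gives
$$\mathcal D\big((\mathcal DW)W-W'W\big)=(\mathcal DW)^2-\operatorname{tr}(W'W')+W^\top(\nabla^2\log p)W.$$
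The bounds just noted allow us to apply (8), so $\mathbb E(\mathcal DW)^2\le6\,\mathbb E\sigma^2$. Applying (8) to $(\omega_1-T)W$ then gives
$$\mathbb E\sigma^2=\mathbb E[(T-\omega_1)\,\mathcal DW]\le\big(\mathbb E(T-\omega_1)^2\big)^{1/2}\big(6\,\mathbb E\sigma^2\big)^{1/2}.\qquad∎$$

Suppose for now that $d\ge2$.

**Step 1: a prior that does not depend on the design.** Set
$$\delta=n^{-1/d},\qquad\delta_j=2^{-j}\delta,\qquad\alpha_j=2^{-3j/2}\delta.$$
For each *node* $\nu\in\delta_j\mathbb Z^{d-1}$, define the hat function
$$\Lambda_{j\nu}(\zeta)=\prod_{i=1}^{d-1}\big(1-|\zeta^{(i)}-\nu^{(i)}|/\delta_j\big)_+.$$
Draw $e$ uniformly, and independently draw $\omega=(\omega_1,\omega_2,(\omega_{j\nu}))$ from the density in Lemma 2. Put
$$a=\frac{\omega_1}4,\qquad g=\frac{\omega_2}4+c_1\sum_{j=0}^{j^*}\ \sum_{|\nu|_\infty\le2}\alpha_j\,\omega_{j\nu}\Lambda_{j\nu},$$
with $j^*$ chosen below. Level $j$ has height at most $c_1\alpha_j$ and Lipschitz constant at most $Cc_12^{-j/2}$. For a small $c_1$ that does not depend on $j^*$, the index $s=y+at+g(\zeta)$ therefore defines a step population.

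Fix any $n$ arms, and let $s_k$ be the index at arm $k$. Condition on $e$ and the $\omega_{j\nu}$, so that only $(\omega_1,\omega_2)$ is random. Then
$$s_k\text{ has density at most }C,\qquad(s_k,s_l)\text{ has density at most }C/|t_k-t_l|\ \text{ if }t_k\neq t_l.\tag{9}$$
Choose $j^*$, depending only on $n$ and $J$, so large that the event $G=\{\min_k|s_k|>\alpha_{j^*}\}$ has probability at least $3/4$.

**Step 2: a change in $g$ that conceals a change in $a$.** Say that arm $k$ is *near* node $(j,\nu)$ if $|\zeta_k-\nu|_\infty<\delta_j$. Call the node *active* if some near arm has $|s_k|\le\alpha_j$. Its *leader* is a near arm with the smallest $|s_k|$.

Starting from $\phi_{-1}=0$, define
$$\phi_j=\phi_{j-1}+\sum_{\nu\text{ active}}\beta_{j\nu}\Lambda_{j\nu},\qquad\beta_{j\nu}=t_{\text{leader of }(j,\nu)}-\phi_{j-1}(\nu).$$
Let $\phi=\phi_{j^*}$, and set $\beta_{j\nu}=0$ at inactive nodes. Every active node has $|\nu|_\infty\le2$.

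Because the grids are nested, $\phi_j$ is the multilinear interpolant of its values at level-$j$ nodes. These values are the leader's $t$ at active nodes and $\phi_{j-1}(\nu)$ at the others. In particular $|\phi|\le1$.

Define
$$D_{jk}=\max\Big\{2^{-j},\ \max\big\{|t_l-t_k|:\ |s_l|\le|s_k|,\ |\zeta_l-\zeta_k|_\infty\le4\delta_j\big\}\Big\}.$$
I use two properties of these quantities.

*(a) If $k$ leads the active node $(j,\nu)$, then $|\beta_{j\nu}|\le D_{jk}$.*

For $j=0$ this is clear. For $j\ge1$, the value $\phi_{j-1}(\nu)$ is an average over level-$(j-1)$ nodes within $\delta_j$ of $\nu$ in the sup norm. Arm $k$ is near each of these nodes, so each is active. Their leaders $l$ satisfy $|s_l|\le|s_k|$ and $|\zeta_l-\zeta_k|_\infty\le4\delta_j$, which proves (a).

*(b) If $\alpha_{j+1}<|s_k|\le\alpha_j$ with $0\le j<j^*$, then $|t_k-\phi(\zeta_k)|\le D_{jk}$.*

Take the smallest closed face of the level-$j$ grid that contains $\zeta_k$, possibly a whole cell. Arm $k$ is near all its vertices, so $|\phi_j-t_k|\le D_{jk}$ on this face. At any later level, a node of the face either keeps its value or receives $t_l$, where $|s_l|<|s_k|$ and $|\zeta_l-\zeta_k|_\infty\le2\delta_j$. The bound therefore persists by induction.

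Let $v$ have coordinates $v_1=4$, $v_2=0$ and $v_{j\nu}=-\beta_{j\nu}/(c_1\alpha_j)$. Then $\nabla s_k\cdot v=t_k-\phi(\zeta_k)$. On $G$, properties (a) and (b) give
$$Q_\omega(v)\le16B(\omega_1)+4\sum_k\frac{\mathbb 1(|s_k|>\delta)}{s_k^2}+C\sum_{j,k}\frac{D_{jk}^2\,\mathbb 1(|s_k|\le\alpha_j)}{\alpha_j^2}\Big(1+\sum_{\nu:\,k\text{ near }(j,\nu)}B(\omega_{j\nu})\Big).\tag{10}$$

**Step 3: the expected cost.** Under the prior, $B(\omega_1)$ and the $B(\omega_{j\nu})$ have the same finite mean. By (9), the second term of (10) has mean at most $Cn/\delta$.

For the third term, condition on $e$ and the $\omega_{j\nu}$. Bounding the maximum in $D_{jk}^2$ by a sum and using (9),
$$\mathbb E\Big[\frac{D_{jk}^2\,\mathbb 1(|s_k|\le\alpha_j)}{\alpha_j^2}\,\Big|\,e,(\omega_{j\nu})\Big]\le\frac{C4^{-j}}{\alpha_j}+C\sum_l|t_l-t_k|\,\mathbb 1\big(|t_l-t_k|>2^{-j},\ |\zeta_l-\zeta_k|_\infty\le4\delta_j\big).$$
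The right side depends only on $e$. The last factor in (10) involves at most $2^{d-1}$ nodes, which are determined by $e$, so it has bounded mean given $e$.

Now average over $e$. Only arms with $|z_l-z_k|>2^{-j}$ contribute to the sum. By (3) and $d\ge2$, each contributes at most
$$C\delta_j^{d-1}|z_l-z_k|^{2-d}\le C\delta^{d-1}2^{-j}.$$
Since $n\delta^d=1$, the $(j,k)$ summand of (10) has mean at most $C(2^{-j/2}+2^{-j})/\delta$. Summing gives
$$\mathbb E[Q_\omega(v)\mathbb 1_G]\le Cn/\delta=Cn^{J/(J-1)}.\tag{11}$$

If $d=1$, omit the hat functions, take $v=(4,0)$, and let $G=\{\min_k|s_k|>c/n\}$. By (9), $\Pr(G)\ge3/4$ for small $c$, and $\mathbb E[Q_\omega(v)\mathbb 1_G]\le Cn^2$. So (11) holds in this case too.

**Step 4: conclusion.** By (11) and Markov's inequality, the minimum in Lemma 2 is at most $Cn^{J/(J-1)}$ with probability at least $1/2$. Apply the lemma conditionally on $e$. Any function of $e$ and the signs of the $s_k$ then has prior mean squared error at least $cn^{-J/(J-1)}$ for $a$. This holds for every set of arms. It therefore also holds when the function uses the random design and the assignments, which are independent of $(e,\omega)$.

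Finally, take any estimator, clipped to $[-1,1]$, and apply it to the step population with parameter $\rho$. By (9), all responses are determined by the signs except with probability at most $Cn\rho$. Its prior mean squared error is thus at least $cn^{-J/(J-1)}-Cn\rho$. Letting $\rho\to0$ completes the proof. ∎

### B.7 Proof of Theorem 3

**Upper bound.** We may again assume $n\ge2J$. Use the estimator of Section B.5 with a different grid. On each face of $D$, label the free coordinates $(\xi_1,\xi')$. Take the midpoint grid with $L$ points in $\xi_1$ and $\lceil\sqrt L\rceil$ points in each coordinate of $\xi'$. The largest $L$ that fits within $n$ arms is of order $n^{2/J}$.

It suffices to integrate the indicator of each threshold set $E$ with error $C/L$. This is trivial if $E$ is empty or all of $\mathbb R^J$. Otherwise, $E$ is convex and closed under adding the cone in (1), and the edge directions of $D$ are interior to that cone. So on the plane of the face, $E=\{\xi_1>f(\xi')\}$ for a finite, convex, $C$-Lipschitz function $f$.

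Discretizing $\xi_1$ costs $C/L$. The exact integral over $\xi_1$ is $2-(f+1)_++(f-1)_+$, a difference of Lipschitz convex functions. For a convex function of one variable, the midpoint error on a cell of width $\eta$ is at most $\eta^2$ times the increase in slope across the cell. These errors sum to $C\eta^2$. Applying this to one coordinate of $\xi'$ at a time gives a total error of $C/L$.

**Lower bound.** Fix $T\ge1$, put $\varepsilon=T/\sqrt N$, and take any design. Let $\eta\in(0,1)$ be small and $K$ large, both to be fixed independently of $N$. Put $\delta=K\varepsilon$. Draw $(e,a)$ as in Section B.2, and set
$$\psi(\zeta)=\tfrac14\big(\sqrt{1+|\zeta|^2}-1\big),\qquad s=y+at-\psi(\zeta).$$
The function $\psi$ is convex, with $|\nabla\psi|\le1/4$ everywhere and $\nabla^2\psi\succeq cI$ on $\{|\zeta|\le2\}$.

Partition $(s,\zeta)$-space into boxes with sides $\delta,\sqrt\delta,\dots,\sqrt\delta$, using a uniformly shifted grid. Each box has a concentric *core*, scaled by $1-\eta$. In each box that contains an arm, choose one such arm $l$. On that box, let $\phi$ be $\varepsilon t_l$ times a smooth $[0,1]$-valued cutoff that equals one on the core and vanishes near the boundary. Set $\phi=0$ elsewhere. Consider the logit indices
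$$f_0=s+\phi(s,\zeta),\qquad f_1=s+\varepsilon t.$$

The index $f_1$ is concave. For $f_0$, note that in the variables $(s/\delta,\zeta/\sqrt\delta)$ the function $\phi/\delta$ has $C^2$ norm at most $C_\eta/K$. For large $K$, the implicit function theorem shows that each level set of $s+\phi$ is a graph $s=\sigma(\zeta)$ with $\|\nabla^2\sigma\|\le C_\eta/K$. This uses that the rescaling leaves this Hessian unchanged.

For large $N$, $\sigma$ is constant on $\{|\zeta|\ge2\}$. So for $K=K(\eta)$ large, $\psi+\sigma$ is convex. The upper contour sets of $f_0$ are $\{y+at>\psi+\sigma\}$, and hence $f_0$ is quasiconcave. The same derivative bounds give MRS, and $|\phi|\le\varepsilon$ gives REL. The two populations are unanimous about $e$, with values $a$ and $a+\varepsilon$.

At any arm, $|f_0-f_1|\le2\varepsilon$. At arm $k$ this improves to $\varepsilon\eta$ unless one of two events occurs:

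1. The arm lies outside its core. This has probability at most $d\eta$.
2. It shares a box with an arm $l$ such that $|t_l-t_k|>\eta$. By (3) and the randomness of $a$, this has probability at most $Cn(\sqrt\delta/\eta)^{d-1}(\delta/\eta)=C_\eta n\delta^{J/2}$.

Some choice of $e$, $a$ and the shift therefore gives
$$N\int(f_0-f_1)^2d\mu\le CT^2\big(\eta+C_\eta(KT)^{J/2}\,nN^{-J/4}\big).$$
Take $\eta=c/T^2$. If $n/N^{J/4}\to0$, then (4) holds for all large $N$, uniformly over designs. Thus $\liminf\sqrt N\,\mathcal E_{\rm cvx}(N,n)\ge T/4$, and $T$ was arbitrary. ∎
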